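\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Real}{Re}

\title{Whitening the Slicing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Subquadratic Sampling of Noisy Gauss and Mat\'ern Processes\\ to High Accuracy in Total Variation}

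\begin{document}
\maketitle

\begin{abstract}\noindent
Kernel summation by slicing leaves a bias and an error that is correlated across the targets.
We show that exact kernel evaluations on random batches turn both into white Gaussian noise of any prescribed level above an explicit threshold.
The output has this law up to a total variation distance $\delta$, which enters the cost only through powers of $\log(1/\delta)$.
For Gaussian scale mixtures that are H\"older continuous at the origin, such as the Gauss and Mat\'ern kernels, we obtain a sampler with the same guarantee for the Gaussian process at $N$ arbitrary sites in $\R^d$.
With a nugget of constant size and fast matrix multiplication, it needs $d^2N^{1.814}$ operations in exact arithmetic, up to logarithmic factors.
The bound persists after conditioning on observations of typical size.
\end{abstract}

\section{Introduction}\label{sec:intro}

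Many kernel algorithms spend most of their time on the sums
\begin{equation}\label{eq:sums}
s_m=\sum_{n=1}^N F(\|x_n-y_m\|)\,w_n,\qquad m=1,\ldots,M,
\end{equation}
with a basis function $F$, sources $x_n\in\R^d$, targets $y_m\in\R^d$ and weights $w\in\R^N$.
We abbreviate them as $s=Aw$, where $A\in\R^{M\times N}$ is the kernel matrix.
Forming $A$ takes $\bO(NMd)$ operations.

Slicing \cite{H2024} avoids this cost in high dimension.
It writes $F$ as a spherical mean $\mathcal S_d[f](\|x\|)=\E_\xi f(|\langle\xi,x\rangle|)$ and replaces the mean by an average over $P$ directions $\xi\in\mathbb S^{d-1}$.
Rux, Hertrich and Neumayer \cite{RHN2025} made the method available for general $F$ by fitting a cosine series $f_a$ with $\mathcal S_d[f_a]\approx F$.
Their analysis has two error terms, the \emph{forward error} $F-\mathcal S_d[f_a]$ and a \emph{slicing error} of order $P^{-1/2}$.

The first term is a bias.
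The second is correlated across the targets, since they share their directions.
Both are serious obstacles when the object to be computed is a probability distribution.
The main example is a Gaussian process at the sites $x_1,\ldots,x_N$, whose law is $\Nor(0,A+\lambda I)$ with a nugget $\lambda\ge0$.
Even a rescaling of this covariance by $1+\eta$ can be detected from one sample as soon as $\eta\gg N^{-1/2}$.
A sampler with small error in total variation therefore appears to need the sums \eqref{eq:sums} to high precision.
Under the strong exponential time hypothesis (SETH), such sums take essentially quadratic time in high dimension, already for the Gauss kernel \cite{AA2022}.

We show that high-precision sums are not needed for this task.
A sampler adds noise anyway, so it suffices to control the \emph{law} of the summation error.

\paragraph{Contribution and Outline}
Section~\ref{sec:background} collects earlier work and tools and fixes the cost model, which is exact real arithmetic.
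In Section~\ref{sec:white}, we compute a vector whose law is within total variation distance $\delta$ of $\Nor(s,\sigma^2I)$.
This works for every bounded $F$ and every cosine series $f_a$.
The two errors of \cite{RHN2025} determine only how small $\sigma$ may be chosen.
In Section~\ref{sec:remainder}, we construct a more accurate approximation of $A$ for kernels that are close to short sums of Gaussians.
It reaches the noise level $\sigma=\varepsilon\|w\|_1$ at a cost proportional to $(N+M)\varepsilon^{-0.814}$, up to logarithms and a power of $d$.

Section~\ref{sec:gp} contains the main result, Theorem~\ref{thm:gp}.
Let $F$ be a Gaussian scale mixture with $F(0)=1$ that is H\"older continuous at the origin, and let $0<\lambda\le N$.
Then $\Nor(0,A+\lambda I)$ can be sampled to total variation distance $\delta$, at arbitrary sites, with
\begin{equation*}
d^2\,N\,(N/\lambda)^{0.814}
\end{equation*}
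operations, up to factors that are polylogarithmic in $d$, $N$, $1/\lambda$, $1/\delta$ and the ratio of diameter to bandwidth.
The same bound holds for the predictive distribution given observations of typical size.
For fixed $\lambda$ and $d=N^{o(1)}$, a sample is thus polynomially cheaper than writing down the covariance matrix, even for $\delta=\exp(-N^{o(1)})$.
The exponent uses fast matrix multiplication, and Strassen's algorithm is enough to make the cost subquadratic.
Section~\ref{sec:concl} lists the limitations.

\section{Background}\label{sec:background}

Section~\ref{sec:related} reviews the literature and names the sources of our techniques.
Section~\ref{sec:tools} states the probabilistic estimates that we use.

\subsection{Related Literature}\label{sec:related}

\paragraph{Slicing}
Sliced kernel summation is due to \cite{H2024}.
Its variance and the choice of directions are studied in \cite{HJQ2025}, and the numerical inversion of $\mathcal S_d$ in \cite{RHN2025}.
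A slice with a single Fourier mode is a random Fourier feature \cite{RR2007}.
In geostatistics, the operator $\mathcal S_d$ underlies Matheron's turning bands method for simulating random fields \cite{M1973,CD2012}.
With finitely many directions, that method only approximates the desired Gaussian law.

\paragraph{Fast Kernel Summations}
For error $\varepsilon\|w\|_1$, random features and random subsampling need about $\varepsilon^{-2}$ operations per target.
For many positive definite kernels, discrepancy methods reduce this to about $\varepsilon^{-1}$ \cite{PT2020,CKW2024}.
Our sampler requires $\varepsilon\approx\lambda/N$, where these bounds give no saving for constant $\lambda$.
Products with error $\varepsilon\|w\|_2$ in the Euclidean norm are computed in time about $dN^{1.89}\varepsilon^{-2}$ in \cite{IKSW2025}, provided that the entries of the Gauss kernel matrix sum to $\bO(N)$.
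In the opposite direction, SETH implies that for every $q>0$ there is a $C$ such that Gauss sums with $M=N$, $d=\bO(\log N)$ and error $N^{-C}\|w\|_1$ need time $\Omega(N^{2-q})$ \cite{AA2022}.
All these results concern the size of the error and not its law.

\paragraph{Sampling Gaussian Processes}
Circulant embedding needs sites on a grid \cite{DN1997}.
Hierarchical matrices and sparse Cholesky factors reach high accuracy in nearly linear time, at a cost that grows exponentially with $d$ \cite{FKS2018,SKO2021}.
Krylov methods work in every dimension, but multiply by the full covariance matrix \cite{CS2014}.
The total variation guarantees for random features and for Krylov-type samplers in \cite{SAP2022} come with superquadratic cost.
We know of no earlier subquadratic sampler with such a guarantee for arbitrary sites in high dimension.

\paragraph{Borrowed Techniques}
Algorithm~\ref{alg:one} is rejection sampling with the Poisson estimator \cite{BPRF2006}.
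This device has been used for high-accuracy sampling from stochastic gradients in \cite{CCDR2026}, which is the closest earlier work in spirit.
Related ideas give exact minibatch Markov chains, in part with control variates \cite{CVBDD2019,ZD2019}.
Correcting one estimate by a second one so that the errors multiply also appears in \cite{GMRSW2025}.

Section~\ref{sec:remainder} combines a sweep as for tensor trains \cite{O2011}, Nystr\"om approximation with uniform landmarks \cite{B2013}, and sampling after deflation as in \cite{MMMW2021}.
Evaluating products of two feature families by matrix multiplication goes back at least to \cite{NZ2004,V2015}.
Lemma~\ref{lem:digits} is modeled on the convolution of discrete Gaussians in \cite{MW2017}.
Section~\ref{sec:gp} uses the link between linear iterations and Gaussian samplers \cite{FP2017}, the averaging step of \cite{LM2013}, recursive Chebyshev preconditioning \cite{AV1989}, and conditioning by kriging \cite{CD2012}.

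\subsection{Probabilistic Tools}\label{sec:tools}

Besides the scalar inequalities of Hoeffding and Bernstein, we need three estimates.
If $X_1,\ldots,X_P$ are independent centered vectors in a Hilbert space with $\|X_p\|\le b$, then \cite[Thm.~3.5]{P1994}
\begin{equation}\label{eq:pinelis}
\mathbb P\bigl(\|X_1+\ldots+X_P\|\ge b\sqrt{2PL}\bigr)\le2\e^{-L},\qquad L>0.
\end{equation}
For positive definite $\Gamma,\Gamma'$, Pinsker's inequality and \cite[Thm.~1.1]{DMR2018} give
\begin{equation}\label{eq:tv}
\TV\bigl(\Nor(u,\Gamma),\Nor(u',\Gamma')\bigr)\le\tfrac12\|\Gamma^{-1/2}(u-u')\|+\tfrac32\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|_{\mathrm F}.
\end{equation}
The third estimate is a standard form of the matrix Bernstein inequality.

\begin{lemma}\label{lem:matrix}
Let $X_1,\ldots,X_P$ be i.i.d.\ positive semidefinite $r\times r$ matrices with mean $\bar X$ and $\|X_p\|\le b$.
Let $\mu>0$ and $0<\eta\le1$.
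With probability at least $1-2r\exp(-3\eta^2P\mu/(8b))$, we have
$\pm\bigl(\frac1P\sum_pX_p-\bar X\bigr)\preceq\eta(\bar X+\mu I)$.
\end{lemma}
\begin{proof}
The matrices $Y_p=(\bar X+\mu I)^{-1/2}X_p(\bar X+\mu I)^{-1/2}$ satisfy $0\preceq Y_p\preceq(b/\mu)I$ and $\E Y_p\preceq I$.
Hence $\|Y_p-\E Y_p\|\le b/\mu$ and $\E(Y_p-\E Y_p)^2\preceq(b/\mu)I$.
By \cite[Thm.~1.4]{T2012}, the norm of $\sum_p(Y_p-\E Y_p)$ exceeds $\eta P$ with probability at most $2r\exp(-\eta^2P\mu/(2b(1+\eta/3)))$.
\end{proof}

\subsection{Notations}\label{sec:notation}

We write $\TV$ for the total variation distance and call a random vector \emph{$\delta$-close} to a law if its distribution has distance at most $\delta$ from that law.
Suppose that an algorithm makes $k$ adaptive calls to a random subroutine, and that we replace the subroutine by one that is $\delta$-close to it on every input.
Coupling the calls one after another shows that the law of the whole run changes by at most $k\delta$.
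We use this without further comment.
The symbol $\preceq$ is the semidefinite order, $\|v\|_D^2=v^\top Dv$, and $\circ$ is the entrywise product.
All tolerances $\gamma,\delta,\varepsilon$ lie in $(0,1/2]$.
After rescaling $F$, we assume that any two of the given points have distance at most $1$.

We count operations in exact real arithmetic.
Arithmetic operations, comparisons, elementary functions, evaluations of $F$, and uniform or normal random numbers have unit cost.
We fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied with $\bO(r^\omega)$ operations.
By block recursion, the same bound holds for inverting a positive definite matrix and for its Cholesky factorization, see \cite{BH1974}.
We set
\begin{equation*}
\theta\coloneqq\frac{2(\omega-1)}{\omega+1}\le1 .
\end{equation*}
Strassen's algorithm gives $\theta<0.95$, and the value $\omega=2.372$ from \cite{ADVXXZ2025} gives $\theta<0.814$.
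The recently announced bound $9/4$ on the matrix multiplication exponent \cite{OAI2026} would give $\theta<0.77$, but we do not rely on it.

The symbol $\tO$ hides a constant and a fixed power of the logarithms of all size parameters and inverse tolerances.
If a Gaussian sum \eqref{eq:gsum} is involved, it also hides a fixed power of $R\log(2+T)$.

\section{Whitening the Error}\label{sec:white}

We first treat one number in Section~\ref{sec:one}.
The difficulty in passing to all sums is that their errors must be independent, whereas fast summation relies on sharing work between the targets.
This is resolved in Section~\ref{sec:all}.

\subsection{A Single Sum}\label{sec:one}

Suppose that we can draw unbiased estimates of an unknown number $s$ whose errors are somewhat smaller than $\sigma$.
Algorithm~\ref{alg:one} converts a few of them into a sample of $\Nor(s,\sigma^2)$, whatever their distribution is.

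\begin{algorithm}[t]
\caption{Whitening a Single Sum}\label{alg:one}
\textbf{Input}: i.i.d.\ real samples $U_0,U_1,\ldots$, noise level $\sigma>0$, tolerance $\delta$.\\
\textbf{Parameters}: $\beta=1+\sqrt{2\log(4/\delta)}$ and $k=\lceil11\log(4/\delta)\rceil$.
\begin{algorithmic}[1]
\For{at most $k$ rounds}
\State Draw $Z\sim\Nor(0,1)$ and $j\sim\mathrm{Poisson}(2)$. If $|Z|>\beta$, go to the next round.
\State Take $j$ unused samples $U'_1,\ldots,U'_j$ from $U_1,U_2,\ldots$
\State With probability $\prod_{i=1}^j\frac12\bigl(1+Z(U'_i-U_0)/\sigma\bigr)$, return $U_0+\sigma Z$.
\EndFor
\State Return $U_0$. Do so at once if a factor leaves $[0,1]$ or $U_{5k+1}$ is requested.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:one}
If $\E U_i=s$ and $|U_i-s|\le\sigma/(2\beta)$ almost surely, then the output of Algorithm~\ref{alg:one} is $\delta$-close to $\Nor(s,\sigma^2)$.
The algorithm uses $\bO(\log(1/\delta))$ samples and operations.
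\end{lemma}
\begin{proof}
Condition on $U_0$ and put $u=(s-U_0)/\sigma$, so that $|u|\le1/(2\beta)$.
Since $|U_i-U_0|\le\sigma/\beta$, all factors lie in $[0,1]$.
We first drop the limits on the numbers of rounds and samples.
Given $Z=z\in[-\beta,\beta]$, a round is successful with probability
\begin{equation*}
\sum_{j\ge0}\e^{-2}\frac{2^j}{j!}\Bigl(\frac{1+zu}2\Bigr)^j=\e^{zu-1}.
\end{equation*}
The accepted $Z$ thus has a density proportional to $\e^{-z^2/2+zu}$ on $[-\beta,\beta]$.
This is $\Nor(u,1)$ conditioned on $[-\beta,\beta]$, whose distance from $\Nor(u,1)$ is at most $2\e^{-(\beta-1)^2/2}=\delta/2$.
As $U_0+\sigma u=s$, the output is $\delta/2$-close to $\Nor(s,\sigma^2)$.

Each round succeeds with probability at least $\e^{-2}\,\mathbb P(|Z|\le1)>1/11$.
So all $k$ rounds fail with probability at most $\delta/4$.
The number of samples requested in $k$ rounds is dominated by a $\mathrm{Poisson}(2k)$ variable.
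It exceeds $5k$ with probability at most $\e^{2k(\e-1)-5k}\le\delta/4$.
\end{proof}

\subsection{All Sums at Once}\label{sec:all}

Let $\tilde A\in\R^{M\times N}$ be any matrix with fast products, which we call a \emph{surrogate} for $A$.
We measure $E=A-\tilde A$ by
\begin{equation*}
e_\infty\coloneqq\max_{m,n}|E_{mn}|,\qquad
e_2\coloneqq\max_m\Bigl(\frac1N\sum_{n=1}^NE_{mn}^2\Bigr)^{1/2}.
\end{equation*}
Given a batch size $Q\le N$, we call the input \emph{balanced} if $Q$ divides $N$ and $|w_n|\le2\|w\|_1/N$ for all $n$.

\begin{remark}\label{rem:balance}
Every input with $w\neq0$ can be balanced without changing $s$ or $\|w\|_1$.
First add copies of a source with weight zero until $Q$ divides $N$.
Then split each source into $\lceil N|w_n|/\|w\|_1\rceil$ copies of equal weight.
This gives at most $2N$ sources, and we fill up to exactly $2N$ with zero weights.
The number of sources grows by a factor of at most $4$.
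\end{remark}

Algorithm~\ref{alg:all} divides the sources into $G=N/Q$ random batches, and each target picks a few batches on its own.
The surrogate and the partition are shared.
For every fixed surrogate and every fixed partition, however, the resulting estimates are exactly unbiased and independent across targets.
The shared randomness only serves to bound their range.

\begin{algorithm}[t]
\caption{Kernel Sums with White Errors}\label{alg:all}
\textbf{Input}: Balanced weights $w$, surrogate $\tilde A$, noise level $\sigma>0$, tolerance $\delta$.\\
\textbf{Parameters}: Batch size $Q$, number of batches $G=N/Q$.
\begin{algorithmic}[1]
\State Arrange the sources in a $Q\times G$ table and shift each row cyclically by an independent uniform amount. Call the columns $\mathcal B_1,\ldots,\mathcal B_G$.
\State For each target, draw $5\lceil11\log(8M/\delta)\rceil+1$ independent uniform indices from $\{1,\ldots,G\}$. Let $\mathcal T_g$ be the set of targets that drew $g$.
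\State Compute $\tilde Aw$ and, for all $g$ and $m\in\mathcal T_g$,
\[U_{m,g}=(\tilde Aw)_m+G\sum_{n\in\mathcal B_g}A_{mn}w_n-G\sum_{n\in\mathcal B_g}\tilde A_{mn}w_n .\]
\State For each $m$, run Algorithm~\ref{alg:one} with tolerance $\delta/(2M)$ on the values $U_{m,g}$ in the order drawn. Return the results $\hat s_m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:white}
Let the input be balanced, let $L=\log(8MN/\delta)$, and let $\sigma>0$ satisfy
\begin{equation}\label{eq:threshold}
\sigma\ge18\,\|w\|_1\Bigl(\frac{L\,e_2}{\sqrt Q}+\frac{L^{3/2}e_\infty}{Q}\Bigr).
\end{equation}
Then the output $\hat s$ of Algorithm~\ref{alg:all} is $\delta$-close to $\Nor(s,\sigma^2I)$.
The algorithm needs one product with $\tilde A$, one product with each block $\mathcal T_g\times\mathcal B_g$ of $\tilde A$, and $\bO(N+MQdL)$ further operations.
Moreover, $\sum_g|\mathcal T_g|=\bO(ML)$.
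\end{theorem}
\begin{proof}
Define $U_{m,g}$ by the same formula for all pairs $(m,g)$, and fix one pair.
The batch $\mathcal B_g$ contains one uniform element from each row of the table, independently across rows.
Hence $G\sum_{n\in\mathcal B_g}E_{mn}w_n$ is a sum of $Q$ independent terms and has mean $(Ew)_m$.
Each term is at most $2e_\infty\|w\|_1/Q$ in modulus, and the total variance is at most
\begin{equation*}
G\sum_{n=1}^NE_{mn}^2w_n^2\le\frac{4e_2^2\|w\|_1^2}{Q}.
\end{equation*}
By Bernstein's inequality and a union bound, with probability at least $1-2MG\e^{-L}\ge1-\delta/4$ we have for all $m$ and $g$ that
\begin{equation}\label{eq:range}
|U_{m,g}-s_m|\le3\|w\|_1\Bigl(e_2\sqrt{L/Q}+e_\infty L/Q\Bigr)\le\frac{\sigma}{6\sqrt L}.
\end{equation}

Now fix a partition that satisfies \eqref{eq:range}.
Every source belongs to exactly one batch, so
\begin{equation*}
\frac1G\sum_{g=1}^GU_{m,g}=(\tilde Aw)_m+(Ew)_m=s_m .
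\end{equation*}
The values drawn by target $m$ are therefore i.i.d.\ with mean $s_m$, and they are independent of the values drawn by the other targets.
For the tolerance $\delta/(2M)$, we have $\beta\le1+\sqrt{2L}\le3\sqrt L$.
By \eqref{eq:range} and Lemma~\ref{lem:one}, the $\hat s_m$ are independent and $\delta/(2M)$-close to $\Nor(s_m,\sigma^2)$.
This proves the claim about the law.
Finally, each target needs $\bO(QL)$ entries of $A$, at cost $\bO(d)$ each.
\end{proof}

The first surrogate that we insert is the one from \cite{RHN2025}.
For $a\in\R^K$, let $f_a(t)=a_0+\sqrt2\sum_{k=1}^{K-1}a_k\cos(\pi kt)$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$.

\begin{corollary}\label{cor:slicing}
There is an absolute constant $C$ such that the following holds for every bounded $F$, every $a\in\R^K$, and all $P\ge1$ and $Q\le N$.
Let $L=\log(2MN/\delta)$, and let $\sigma>0$ satisfy
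\begin{equation*}
\sigma\ge\frac{CL^{3/2}\|w\|_1}{\sqrt Q}\Bigl(\|F-\mathcal S_d[f_a]\|_\infty+\|f_a\|_\infty\sqrt{L/P}\Bigr).
\end{equation*}
Then a vector that is $\delta$-close to $\Nor(s,\sigma^2I)$ can be computed with $\bO\bigl((N+ML)P(d+K)+MQdL\bigr)$ operations.
\end{corollary}
\begin{proof}
Balance the input and set $\tilde A_{mn}=\frac1P\sum_pf_a(|\langle\xi_p,x_n-y_m\rangle|)$ with independent uniform $\xi_p\in\mathbb S^{d-1}$.
By Hoeffding's inequality, $e_2\le e_\infty$ is at most a constant times the term in parentheses, with probability at least $1-\delta/2$.
By the addition formula for the cosine, $\tilde A$ factors through $2PK$ features, which cost $\bO(P(d+K))$ per point.
Now apply Theorem~\ref{thm:white} with tolerance $\delta/2$.
\end{proof}

In particular, the output is centered at the true sums, up to the tolerance $\delta$, even if $F$ is not in the range of $\mathcal S_d$.

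\section{Slicing the Remainder}\label{sec:remainder}

For $P=Q$, Corollary~\ref{cor:slicing} requires a noise level of at least about $\|w\|_1/P$.
Sampling needs $\sigma\approx\|w\|_1/N$, which would lead to quadratic cost.
We therefore construct a surrogate with $P$ directions for which $e_2$ is of order $1/P$ instead of $1/\sqrt P$.
Only a small remainder of the kernel will be sliced.

\subsection{Gaussian Sums}

A \emph{Gaussian sum} is a function
\begin{equation}\label{eq:gsum}
\Phi(s)=\sum_{i=1}^R(a_i+b_is^2)\e^{-t_is^2},\qquad0\le t_i\le T,\quad\sum_{i=1}^R(|a_i|+|b_i|)\le1.
\end{equation}
It is \emph{positive} if $a_i\ge0$ and $b_i=0$ for all $i$.
It has \emph{accuracy} $\gamma$ for $F$ if $|F-\Phi|\le\gamma$ at all distances between a source and a target.
As with the cosine coefficients above, we regard the coefficients in \eqref{eq:gsum} as part of the description of the kernel and do not count their computation.
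They enter only the surrogate, and the accuracy that we need is independent of $\delta$ up to logarithms.

Our main class of kernels consists of the \emph{Gaussian scale mixtures}
\begin{equation}\label{eq:mixture}
F(s)=\int_{[0,\infty)}\e^{-ts^2}\,\d\nu(t)\qquad\text{with}\qquad1-F(s)\le(s/c)^h\quad\text{on }[0,1],
\end{equation}
where $\nu$ is a probability measure and $c,h\in(0,1]$.
By Schoenberg's theorem \cite{S1938}, the integral describes all continuous radial correlation functions that are valid in every dimension.
The H\"older condition holds for the Gauss, Laplace, Mat\'ern and normalized inverse multiquadric kernels, with $c$ determined by the bandwidth.
Constants may depend on $h$.

\begin{lemma}\label{lem:examples}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every $F$ of the form \eqref{eq:mixture} has a positive Gaussian sum of accuracy $\gamma$ on $[0,1]$ with $R$ and $\log(2+T)$ of order $\bO(\log^2(1/(c\gamma)))$.
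\item Let $F(s)$ be the multiquadric $-\sqrt{c^2+s^2}$ with fixed $c\ge0$ or the thin plate spline $s^2\log s$.
For some $1\le\Lambda=\bO(\log(1/\gamma))$, the function $F/\Lambda$ has a Gaussian sum of accuracy $\gamma/\Lambda$ on $[0,1]$ with $R$ and $\log(2+T)$ of order $\bO(\log^2(1/\gamma))$.
The same holds for $F(s)=\log s$ on $[s_0,1]$, with $\gamma s_0$ in place of $\gamma$ inside the logarithms.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:examples} for the proof.
Next, we factor a single Gaussian into few kernels of small rank.
The bandwidth enters only through its logarithm.

\begin{lemma}\label{lem:digits}
Let $t\ge0$.
There are $J=\bO(d\log(2+t))$ explicit independent symmetric random vectors $\zeta_1,\ldots,\zeta_J$ such that
\begin{equation*}
\bigl|\e^{-t\|z\|^2}-\E\,\e^{\im\langle\zeta_1+\ldots+\zeta_J,z\rangle}\bigr|\le\gamma\qquad\text{for all }z\in\R^d\text{ with }\|z\|\le1 .
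\end{equation*}
Each $\zeta_j$ takes at most $q=\bO(\log(J/\gamma))$ values, all on one coordinate axis.
\end{lemma}
We prove this in Appendix~\ref{app:digits}.

\subsection{The Surrogate}

We multiply the factors of Lemma~\ref{lem:digits} one at a time.
After each step, we keep a part of rank $P$ and set the remainder aside.
For the remainder, all later factors are replaced by an average over $P$ random projections.

\begin{proposition}\label{prop:surrogate}
Let $F$ have a Gaussian sum of accuracy $\gamma$, and let $P\le N$.
With $\tO(d(N+M)P^{\omega-1})$ operations, we can construct a random surrogate $\tilde A$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A product with a submatrix of $\tilde A$ that has $r$ rows and columns in total costs $\tO(d(r+P)P^{\omega-1})$ operations if all $b_i$ vanish, and $d$ times as many otherwise.
\item With probability at least $1-\delta$, we have $e_\infty\le2\gamma+\tO(1/\sqrt P)$ and $e_2\le2\gamma+\tO(\sqrt d/P)$.
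\item Let the Gaussian sum be positive and let the targets equal the sources.
Then $\tilde A\succeq0$, and a sample of $\Nor(0,\tilde A)$ costs $\tO(dNP^{\omega-1})$ operations.
There is a $\kappa_0=\tO(1)$ such that for $\mu\ge42N\gamma$ and $P^2\ge\kappa_0dN/\mu$, with probability at least $1-\delta$,
\begin{equation*}
\pm(\tilde A-A)\preceq\tfrac1{10}(A+\mu I).
\end{equation*}
\end{enumerate}
\end{proposition}
\begin{proof}
Let $z_1,\ldots,z_n$ list the sources and then the targets.
In the situation of (iii), we take $n=N$.

\emph{Step 1: Decomposition of one Gaussian.}
Fix $t=t_i$ and take the $\zeta_j$ from Lemma~\ref{lem:digits}.
Put $\Delta(\zeta)=\diag(\e^{\im\langle\zeta,z_k\rangle})_{k=1}^n$ and
\begin{equation*}
\mathcal E_j(X)=\E\bigl[\Delta(\zeta_j)X\Delta(\zeta_j)^*\bigr].
\end{equation*}
The maps $\mathcal E_j$ preserve the diagonal and positive semidefiniteness.
Let $L_0$ be the $n\times n$ matrix of ones.
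The real matrix $A'=\mathcal E_J\cdots\mathcal E_1(L_0)$ differs from $[\e^{-t\|z_k-z_l\|^2}]_{k,l}$ by at most $\gamma$ in each entry.

Suppose that $L_{j-1}=U_{j-1}U_{j-1}^*$, where $U_{j-1}$ has at most $P$ columns.
Then $\mathcal E_j(L_{j-1})=ZZ^*$, where $Z$ consists of the blocks $\mathbb P(\zeta_j=\zeta)^{1/2}\Delta(\zeta)U_{j-1}$ and has at most $qP$ columns.
Let $Z_{\mathrm s}$ be the first $N$ rows of $Z$, and let $S$ consist of $P$ independent uniform rows of $Z_{\mathrm s}$.
With a parameter $\rho>0$, we define
\begin{equation*}
L_j=ZS^*(SS^*+\rho I)^{-1}SZ^*,\qquad H_j=\rho Z(S^*S+\rho I)^{-1}Z^*.
\end{equation*}
Both matrices are positive semidefinite, and $L_j+H_j=\mathcal E_j(L_{j-1})$.
Two Cholesky factorizations give $L_j=U_jU_j^*$ and $H_j=V_jV_j^*$ with at most $P$ and $qP$ columns, respectively.
After cutting the tall matrices into square blocks, this step costs $\tO(nP^{\omega-1})$.

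Let $\eta_j=\zeta_{j+1}+\ldots+\zeta_J$.
By induction,
\begin{equation}\label{eq:telescope}
A'=L_J+\E X,\qquad\text{where}\quad X=\sum_{j=1}^J\Delta(\eta_j)H_j\Delta(\eta_j)^*\succeq0
\end{equation}
and the expectation is taken over the $\zeta_j$ only.
Also, the diagonal of $L_j+H_1+\ldots+H_j$ consists of ones for every $j$.
Hence the rows of each $Z$ have norm at most $1$, and $|X_{kl}|\le1$ for all $k,l$.

\emph{Step 2: The remainder is small.}
Apply Lemma~\ref{lem:matrix} to the outer products of the rows of $S$, with $b=1$, $\eta=1/2$ and $\mu=\rho/P$.
For a suitable $\rho=\tO(1)$, it shows that
\begin{equation*}
S^*S+\rho I\succeq\frac P{2N}Z_{\mathrm s}^*Z_{\mathrm s}
\end{equation*}
in all $J$ steps and for all $R$ Gaussians, with probability at least $1-\delta/2$.
We condition on such a choice of the matrices $S$.
Then the leading $N\times N$ block of $H_j$ has norm at most $2\rho N/P$.
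Since the $\Delta(\eta_j)$ are diagonal and unitary, the leading block $X_{\mathrm s}$ of $X$ satisfies
\begin{equation}\label{eq:small}
\|X_{\mathrm s}\|\le b\coloneqq2\rho JN/P=\tO(dN/P)
\end{equation}
for all values of the $\zeta_j$.
Writing $X$ as a Gram matrix, we obtain for every $k\le n$ that
\begin{equation}\label{eq:rows}
\sum_{l=1}^N|X_{kl}|^2\le X_{kk}\|X_{\mathrm s}\|\le b .
\end{equation}

\emph{Step 3: Definition and cost.}
Draw $P$ independent copies of $(\zeta_1,\ldots,\zeta_J)$.
They define vectors $\eta_{j,p}$ and copies $X_1,\ldots,X_P$ of $X$.
With $W_j=[\e^{\im\langle\eta_{j,p},z_k\rangle}]_{k,p}\in\mathbb C^{n\times P}$, we set
\begin{equation}\label{eq:surrogate}
\tilde A^{(i)}=\Real\Bigl(L_J+\frac1P\sum_{p=1}^PX_p\Bigr)=\Real\Bigl(U_JU_J^*+\frac1P\sum_{j=1}^J(V_jV_j^*)\circ(W_jW_j^*)\Bigr).
\end{equation}
Each $W_j$ is obtained from $W_{j+1}$ with $\tO(nP)$ operations, because $\zeta_{j+1}$ lies on a coordinate axis.
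The surrogate $\tilde A$ is the target--source block of the matrix with entries $\sum_i(a_i+b_i\|z_k-z_l\|^2)\tilde A^{(i)}_{kl}$.
As $J=\tO(d)$, the construction has the stated cost.

For a vector $v$, we have
\begin{equation}\label{eq:product}
\bigl[\bigl((VV^*)\circ(WW^*)\bigr)v\bigr]_k=\sum_{p=1}^P(V\Gamma)_{kp}W_{kp}\qquad\text{with}\quad\Gamma=V^*\diag(v)\overline W .
\end{equation}
For a submatrix, only the corresponding rows of $V$ and $W$ take part.
The two matrix products then cost $\tO((r+P)P^{\omega-1})$.
The factor $\|z_k-z_l\|^2$ is a sum of $d+2$ separable terms.
This proves (i).

\emph{Step 4: Errors.}
By \eqref{eq:telescope}, we have $\tilde A^{(i)}-A'=\frac1P\sum_p\Real(X_p-\E X)$.
We apply \eqref{eq:pinelis} to each entry, and to each row restricted to the sources.
The summands are bounded by $2$ and, due to \eqref{eq:rows}, by $2\sqrt b$.
After a union bound, all entries are $\tO(1/\sqrt P)$ and all restricted rows have norm $\tO(\sqrt{b/P})=\tO(\sqrt{dN}/P)$.
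Summing over $i$, and adding the error $\gamma$ of the Gaussian sum and the error $\gamma$ of Lemma~\ref{lem:digits}, we obtain (ii).

In the situation of (iii), every term in \eqref{eq:surrogate} is positive semidefinite.
Insert a matrix $\Gamma$ with independent standard normal real and imaginary parts into the right-hand side of \eqref{eq:product}.
The real part of the result is a centered Gaussian vector with covariance $\Real((VV^*)\circ(WW^*))$.
The term $\Real(U_JU_J^*)$ is sampled in the same way from its factor.
Adding independent, suitably scaled samples of all terms gives $\Nor(0,\tilde A)$.

Finally, let $A''$ and $X''$ be the sums over $i$ of $a_iA'$ and $a_i\Real X$.
Then $\|A''-A\|\le2N\gamma\le\mu/21$ and $\E X''\preceq A''$, and $\|X''\|\le b$ by \eqref{eq:small}.
For a suitable $\kappa_0=\tO(1)$, Lemma~\ref{lem:matrix} with $\eta=1/20$ gives $\pm(\tilde A-A'')\preceq\frac1{20}(A''+\mu I)$ with probability at least $1-\delta/2$.
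Therefore $\pm(\tilde A-A)\preceq\frac1{20}(A+\mu I)+\frac{\mu}{20}I$.
This proves (iii) if $A\succeq0$, which is the only case used below.
In general $A\succeq-\frac{\mu}{21}I$, and the same calculation with $\eta=1/25$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:sums}
Let $F$ have a Gaussian sum of accuracy $\varepsilon$.
For every $w\in\R^N$ and every positive $\sigma\ge\varepsilon\|w\|_1$, a vector that is $\delta$-close to $\Nor(Aw,\sigma^2I)$ can be computed with
\begin{equation*}
\tO\bigl(d^{3/2}(N+M)\,\varepsilon^{-\theta}\bigr)
\end{equation*}
operations if all $b_i$ vanish, and with $d$ times as many otherwise.
\end{theorem}
\begin{proof}
For a parameter $\kappa\ge1$, let $P=\lceil\kappa(\sqrt d/\varepsilon)^{2/(\omega+1)}\rceil$ and $Q=\lceil P^{\omega-1}\rceil\ge P$.
If $Q>N$, we compute $Aw$ directly with $\bO(MQd)$ operations and add the noise.
Otherwise, we balance the input and take the surrogate from Proposition~\ref{prop:surrogate} with $\gamma=\varepsilon$.
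Note that $\sqrt P\,Q\ge P\sqrt Q\ge\kappa\sqrt d/\varepsilon$.
So with probability at least $1-\delta/2$, the right-hand side of \eqref{eq:threshold} is at most
\begin{equation*}
\|w\|_1\,\tO\Bigl(\frac\varepsilon{\sqrt Q}+\frac{\sqrt d}{P\sqrt Q}+\frac1{\sqrt P\,Q}\Bigr)=\varepsilon\|w\|_1\,\tO(\kappa^{-1/2}).
\end{equation*}
For a suitable $\kappa=\tO(1)$, this is at most $\sigma$, and Theorem~\ref{thm:white} applies with tolerance $\delta/2$.
Since $\sum_g(|\mathcal B_g|+|\mathcal T_g|+P)=\tO(N+M)$, the total cost is $\tO(d(N+M)P^{\omega-1})$ if all $b_i$ vanish.
It remains to observe that $P^{\omega-1}=\tO((\sqrt d/\varepsilon)^\theta)$.
\end{proof}

By Lemma~\ref{lem:examples}, and after normalization, the theorem covers all test kernels of \cite{RHN2025} except for the bump function, to which Corollary~\ref{cor:slicing} still applies.
For the logarithmic kernel, the cost also depends on the logarithm of the smallest distance.

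\section{Sampling Gaussian Processes}\label{sec:gp}

From now on, the targets equal the sources, so that $A=[F(\|x_k-x_l\|)]_{k,l=1}^N$.

\begin{theorem}\label{thm:gp}
Let $F$ be a Gaussian scale mixture \eqref{eq:mixture}, and let $x_1,\ldots,x_N\in\R^d$ have mutual distances at most $1$.
Let $\Sigma=A+\lambda I$, and let $0<\mu\le N$ be given with $0\le\lambda\le\mu$ and $\Sigma\succeq\mu I$.
Split $Y\sim\Nor(0,\Sigma)$ into two blocks $(Y_1,Y_2)$, where $Y_1$ may be empty.
Let $b$ and $\chi\ge1$ be given with $b^\top\Sigma_{11}^{-1}b\le\chi^2N$.
Then a vector that is $\delta$-close to the conditional law of $Y_2$ given $Y_1=b$ can be computed with
\begin{equation*}
\tO\bigl(d^2\,N\,(\chi N/\mu)^\theta\bigr)
\end{equation*}
operations.
The hidden factor is a fixed power of $\log(dN\chi/(c\delta\min\{\mu,1\}))$ times a constant that depends on $h$ and $\omega$.
\end{theorem}

If $0<\lambda\le N$, we may always take $\mu=\lambda$, and there is no further condition on the sites.
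If $b$ is drawn from the model, then $b^\top\Sigma_{11}^{-1}b$ is a chi-square variable with at most $N$ degrees of freedom, so $\chi=2$ is valid with probability at least $1-\e^{-N/2}$.
For arbitrary data, $\chi=\max\{1,\|b\|_\infty/\sqrt\mu\}$ is valid.

\begin{remark}[No Nugget]
Suppose that the sites are at least $s_0$ apart.
For $t\ge t_0=\log(2N)/s_0^2$, the off-diagonal entries in each row of $[\e^{-t\|x_k-x_l\|^2}]$ sum to at most $1/2$.
Hence $A\succeq\frac12\nu([t_0,\infty))I$.
For the Laplace kernel $\e^{-s}$, the density of $\nu$ is $(4\pi t^3)^{-1/2}\e^{-1/(4t)}$, so we may take $\lambda=0$ and $\mu$ of order $s_0/\sqrt{\log(2N)}$.
For $d=N^{o(1)}$ and bounded $\chi$, the cost remains subquadratic as long as $s_0\ge N^{-0.22}$.
\end{remark}

The proof has three parts.
Section~\ref{sec:noisy} treats well-conditioned matrices, Section~\ref{sec:precond} provides a preconditioner, and Section~\ref{sec:cond} adds the conditioning.
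Throughout, the noise from Theorem~\ref{thm:sums} supplies part of the randomness that the sample must contain.

\subsection{Sampling from Noisy Products}\label{sec:noisy}

Fix $\tau=1/10$.
Let $\Gamma$ and $D$ be positive definite matrices of size at most $N$.
A \emph{$(\Gamma,D)$-oracle} answers each query $v$ with a fresh sample of $\Nor(\Gamma v,\tau D)$.

\begin{lemma}\label{lem:oracle}
Let $\frac14D\preceq\Gamma\preceq\frac32D$, and let $u$ be a vector with $\|u\|_{\Gamma^{-1}}\le r$.
With $k=\bO(\log((N+r)/\delta))$ calls to a $(\Gamma,D)$-oracle and as many products with $D$ and $D^{-1}$, we can compute
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a vector that is $\delta$-close to $\Nor(\Gamma^{-1}u,\frac\tau2\Gamma^{-1})$;
\item a vector that is $\delta$-close to $\Nor(0,\Gamma)$, provided that $\Gamma\succeq(\frac14+\tau)D$.
\end{enumerate}
With probability at least $1-\delta$, all queries satisfy $\|v\|_D=\bO\bigl(r+\sqrt N+\sqrt{\log(k/\delta)}\bigr)$.
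\end{lemma}
\begin{proof}
(i) Let $\alpha_0=0$ and $\alpha_{j+1}=\alpha_j+D^{-1}(u-o_j)$, where $o_j$ is the answer to the query $\alpha_j$.
We return $(\alpha_k+\alpha_{k+1})/2$.
The vectors $\varphi_j=D^{1/2}(\alpha_j-\Gamma^{-1}u)$ satisfy $\|\varphi_0\|\le2r$ and
\begin{equation*}
\varphi_{j+1}=W\varphi_j+\sqrt\tau\,g_j,\qquad W=I-D^{-1/2}\Gamma D^{-1/2},\qquad\|W\|\le\tfrac34,
\end{equation*}
with independent standard normal vectors $g_j$.
Thus $\varphi_k$ is Gaussian with mean $W^k\varphi_0$ and covariance $\tau(I-W^{2k})(I-W^2)^{-1}$.
The midpoint $(\varphi_k+\varphi_{k+1})/2$ has mean $\frac12(I+W)W^k\varphi_0$ and covariance
\begin{equation*}
\frac\tau4\Bigl((I+W)^2(I-W^{2k})(I-W^2)^{-1}+I\Bigr)=\frac\tau2(I-W)^{-1}\Bigl(I-\tfrac12(I+W)W^{2k}\Bigr).
\end{equation*}
By \eqref{eq:tv}, its distance from $\Nor(0,\frac\tau2(I-W)^{-1})$ is $\bO((3/4)^k(r+\sqrt N))$.
Since $D^{-1/2}(I-W)^{-1}D^{-1/2}=\Gamma^{-1}$, this proves (i).
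The $\varphi_j$ have covariances of bounded norm, so Gaussian concentration gives the bound on the queries.

(ii) Let $\Gamma_0=\Gamma-\tau D$.
Subtracting $\tau Dv$ from each answer gives a $(\Gamma_0,D)$-oracle.
By (i) with $u=0$ and a rescaling, we obtain a vector $v$ that is $\delta$-close to $\Nor(0,\Gamma_0^{-1})$.
The answer of the new oracle to the query $v$ is $\delta$-close to $\Nor(0,\Gamma_0+\tau D)=\Nor(0,\Gamma)$.
\end{proof}

The limiting laws do not depend on $D$.
For this reason, a preconditioner of constant quality suffices for every $\delta$.

\subsection{The Preconditioner}\label{sec:precond}

\begin{lemma}\label{lem:precond}
In the setting of Theorem~\ref{thm:gp}, assume that $P_0=\lceil(\kappa_0dN/\mu)^{1/2}\rceil\le N$.
There is a $\mathcal W=\tO(d^2N(N/\mu)^{(\omega-1)/2})$ such that $\mathcal W$ operations suffice to construct a matrix $B=\tilde A+\mu I$ with $\tilde A\succeq0$, to multiply by $B$, and to sample from $\Nor(0,\tilde A)$.
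With probability at least $1-\delta$, the following two statements hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item We have $\frac9{10}(A+\mu I)\preceq B\preceq\frac{11}{10}(A+\mu I)$.
\item For every principal submatrix $B'$ of $B$ and every $k\ge1$, there is a linear map at distance at most $0.8^k/\mu$ from $(B')^{-1}$ in operator norm that we can apply with $k\mathcal W$ operations.
\end{enumerate}
\end{lemma}
Part (i) is Proposition~\ref{prop:surrogate}(iii).
For part (ii), we precondition $B$ recursively by surrogates for larger shifts, which are cheaper to apply.
The details are in Appendix~\ref{app:precond}.

\subsection{Conditioning}\label{sec:cond}

The usual way to condition a sample is to correct it by solving a system with $\Sigma_{11}$.
Lemma~\ref{lem:oracle} solves this system only up to noise.
We compensate by starting from a sample whose covariance is too small by exactly the right amount.
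The reduced covariance is positive definite once the two blocks have been approximately decoupled.

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
If $P_0>N$, then $N^{2\theta}=\tO(d(N/\mu)^\theta)$.
As $1+2\theta\ge\omega$, we can afford to form and factor $\Sigma$ with $\bO(dN^2+N^\omega)$ operations.
So let $P_0\le N$, which implies $\mu\ge1/N$ since we may assume $\kappa_0\ge1$.
We fix a matrix $B$ with properties (i) and (ii) of Lemma~\ref{lem:precond} and put $L=\log(2N\chi/\delta)$.
It suffices to reach distance $\bO(\delta)$.
From $\frac12(A+\mu I)\preceq\Sigma\preceq A+\mu I$, we get
\begin{equation}\label{eq:equiv}
\tfrac5{11}B\preceq\Sigma\preceq\tfrac{10}9B .
\end{equation}
In Steps 1 and 2, we assume that $B^{-1}$ and $B_{11}^{-1}$ can be applied exactly, and that $\Nor(Av,\tau'\mu I)$ can be sampled exactly for $\tau'\in\{\tau/2,\tau\}$.
Steps 3 and 4 remove these assumptions.

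\emph{Step 1: Oracles.}
Adding $\lambda v$ and an independent sample of $\Nor(0,\tau'\tilde A)$ to a sample of $\Nor(Av,\tau'\mu I)$ gives $\Nor(\Sigma v,\tau'B)$.
Define
\begin{equation*}
\Lambda=B_{21}B_{11}^{-1},\qquad\Psi=\begin{pmatrix}I&0\\-\Lambda&I\end{pmatrix},\qquad D=\Psi B\Psi^\top,\qquad\hat\Sigma=\Psi\Sigma\Psi^\top .
\end{equation*}
Then $D=\diag(D_1,D_2)$ is block diagonal with $D_1=B_{11}$ and $D_2=((B^{-1})_{22})^{-1}\succeq\mu I$.
Moreover, $\hat\Sigma_{11}=\Sigma_{11}$, and \eqref{eq:equiv} holds with $(\hat\Sigma,D)$ in place of $(\Sigma,B)$.
We can apply $D$ and $D^{-1}$ and sample from $\Nor(0,D)$.
Multiplying a sample of $\Nor(\Sigma\Psi^\top v,\tau'B)$ by $\Psi$ gives
\begin{equation}\label{eq:base}
\Nor(\hat\Sigma v,\tau'D).
\end{equation}
For $v=(v_1,0)$ and $\tau'=\tau$, the first block of \eqref{eq:base} is a $(\Sigma_{11},D_1)$-oracle, and the second block has law $\Nor(\hat\Sigma_{21}v_1,\tau D_2)$.

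The reduced covariance is
\begin{equation*}
\Gamma=\hat\Sigma-\diag\bigl(\tfrac\tau2\Sigma_{11},\tau D_2\bigr).
\end{equation*}
It satisfies $(\frac14+\tau)D\preceq(\frac5{11}-\tau)D\preceq\Gamma\preceq\frac32D$.
To obtain a $(\Gamma,D)$-oracle, start from \eqref{eq:base} with $\tau'=\tau/2$.
In the first block, subtract $\tau/2$ times an independent answer of the $(\Sigma_{11},D_1)$-oracle to $v_1$.
In the second block, subtract $\tau D_2v_2$.
Then add an independent centered Gaussian vector with covariance $\diag((\frac\tau2-\frac{\tau^3}4)D_1,\frac\tau2D_2)$.
The result has mean $\Gamma v$ and covariance $\tau D$.

\emph{Step 2: The sampler.}
Using Lemma~\ref{lem:oracle} for the first two vectors and \eqref{eq:base} for the third, we draw successively
\begin{equation}\label{eq:three}
g\sim\Nor(0,\Gamma),\qquad
\alpha\sim\Nor\bigl(\Sigma_{11}^{-1}(b-g_1),\tfrac\tau2\Sigma_{11}^{-1}\bigr),\qquad
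p\sim\Nor(\hat\Sigma_{21}\alpha,\tau D_2),
\end{equation}
and we return $\Lambda b+g_2+p$.
With probability at least $1-\bO(\delta)$, we have $\|b-g_1\|_{\Sigma_{11}^{-1}}=\bO(\chi\sqrt{NL})$.
Hence $\bO(L)$ oracle calls produce the joint law \eqref{eq:three} up to $\bO(\delta)$.

Under \eqref{eq:three}, we can write $\alpha=\Sigma_{11}^{-1}(b-g_1-e_1)$ and $p=\hat\Sigma_{21}\alpha+e_2$, where $e=(e_1,e_2)\sim\Nor(0,\hat\Sigma-\Gamma)$ is independent of $g$.
Thus $\hat Y=g+e$ has law $\Nor(0,\hat\Sigma)$, and
\begin{equation*}
g_2+p=\hat Y_2+\hat\Sigma_{21}\hat\Sigma_{11}^{-1}(b-\hat Y_1).
\end{equation*}
This Gaussian vector has mean $\hat\Sigma_{21}\hat\Sigma_{11}^{-1}b$ and covariance $\hat\Sigma_{22}-\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\hat\Sigma_{12}$.
Since $\Psi Y=(Y_1,Y_2-\Lambda Y_1)$ has covariance $\hat\Sigma$, this is the law of $Y_2-\Lambda Y_1$ given $Y_1=b$.
Adding $\Lambda b$ yields the law of $Y_2$ given $Y_1=b$.

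\emph{Step 3: Approximate inverses.}
The procedure consists of $\bO(L)$ linear operations on $b$ and on independent Gaussian vectors.
Because $1/N\le\mu\le N$, all operators and covariances involved have norm $(2N)^{\bO(1)}$, and $\|b\|^2\le2\chi^2N^2$.
Replace $B^{-1}$ and $B_{11}^{-1}$ by linear maps at distance $\delta'\le1$ from them.
Every intermediate vector remains an affine function of the same Gaussian vectors, and its coefficients change by at most $\delta'\chi(2N)^{\bO(L)}$.
In the unperturbed procedure, the output contains fresh noise of covariance $\tau D_2$, so its covariance is at least $\tau\mu I$.
Let $\delta'=\exp(-CL^2)$ with a large constant $C$.
By \eqref{eq:tv}, the law of the output then changes by at most $\delta$.
Also, with probability at least $1-\delta$, all intermediate vectors move by at most $1/(2N)$.
By Lemma~\ref{lem:precond}(ii), each approximate inverse costs $\bO(L^2\mathcal W)$.

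\emph{Step 4: Kernel sums.}
In the unperturbed procedure, each vector that is multiplied by $A$ has the form $w=\Psi^\top v$, where $v$ is an oracle query, its first block padded with zeros, or $(\alpha,0)$.
We have $\|w\|_B=\|v\|_D$.
By Lemma~\ref{lem:oracle} and its proof, and by Step 3, all vectors $w$ in the perturbed procedure satisfy $\|w\|_B=\bO(\chi\sqrt{NL})$ with probability at least $1-\bO(\delta)$.
As $B\succeq\mu I$, it follows that
\begin{equation*}
\|w\|_1\le\sqrt{N/\mu}\,\|w\|_B=\bO\bigl(\chi N\sqrt{L/\mu}\bigr).
\end{equation*}
We stop and return $0$ if this bound is violated.
Otherwise, the noise level $\sigma=\sqrt{\tau'\mu}$ satisfies $\sigma\ge\varepsilon\|w\|_1$ for an $\varepsilon\le1/2$ with $1/\varepsilon=\bO(\chi N\sqrt L/\mu)$.
By Lemma~\ref{lem:examples}(i), we can use Theorem~\ref{thm:sums} with tolerance $\delta/L$ for each of the $\bO(L)$ samples of $\Nor(Aw,\sigma^2I)$.
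This changes the law of the output by $\bO(\delta)$.
The total cost is $\tO(d^{3/2}N(\chi N/\mu)^\theta+\mathcal W)$, and $(\omega-1)/2\le\theta$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Above an explicit noise level, the forward and slicing errors of a kernel sum can be exchanged for white Gaussian noise.
For H\"older continuous Gaussian scale mixtures with a constant nugget and $d=N^{o(1)}$, this gives samples from the prior, and from the predictive distribution for typical observations, in subquadratic time and to high accuracy in total variation.
Under SETH, no such saving is possible for the noise-free Gauss sums at high precision.

The results are operation counts in exact arithmetic.
We have neither analyzed rounding errors nor run experiments, and the hidden logarithmic factors are large.
Corollary~\ref{cor:slicing} needs no fast matrix multiplication and is the natural candidate for an implementation.
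The cost in Theorem~\ref{thm:gp} is polynomial in $1/\mu$, so nearly singular covariances remain open.
So do covariance functions that are valid only in a given dimension, such as compactly supported ones.

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

We begin with a finite positive measure $\nu$ on $[0,T]$, where $T$ is a power of two.
Split $[0,T]$ into $[0,1]$ and dyadic intervals $(a,2a]$, and fix $k\ge2$ and $s\in[0,1]$.
On each piece, $t\mapsto\e^{-ts^2}$ is within $4^{-k}$ of a polynomial of degree less than $2k$.
Indeed, on $[0,1]$ the Taylor remainder at $0$ is at most $1/(2k)!$.
On $(a,2a]$, the Taylor remainder at $2a$ is
\begin{equation*}
\e^{-2as^2}\sum_{j\ge2k}\frac{((2a-t)s^2)^j}{j!}\le4^{-k}\e^{-2as^2}\sum_{j\ge2k}\frac{(2as^2)^j}{j!}\le4^{-k}.
\end{equation*}
On each piece, replace $\nu$ by its $k$-point Gauss rule, or keep it if it is supported on at most $k$ points.
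The rule has positive weights, has its nodes in the closed interval, and is exact up to degree $2k-1$.
We obtain a positive measure of the same mass with at most $k(1+\log_2T)$ atoms.
The integral $\int\e^{-ts^2}\d\nu(t)$ changes by at most $2\cdot4^{-k}\nu([0,T])$, uniformly in $s\in[0,1]$.
A signed measure is treated through its positive and negative parts.

\paragraph{Part (i)}
Let $T$ be the smallest power of two with $T\ge c^{-2}(4/\gamma)^{2/h}$.
Then $(1-\e^{-1})\nu((T,\infty))\le1-F(T^{-1/2})\le\gamma/4$.
Discarding this tail causes an error of at most $\gamma/2$.
We discretize the rest with $k=\bO(\log(1/\gamma))$.

\paragraph{Part (ii)}
Put $z=s^2\le1$.
By the first paragraph, it suffices to approximate $F$ within $\gamma/2$ by $\int\e^{-tz}\d\nu_0(t)+z\int\e^{-tz}\d\nu_1(t)$, with signed measures on $[0,T]$ whose total mass is $\bO(\log T)$.
Constants correspond to atoms at $t=0$.
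For the multiquadric, we use
\begin{equation*}
\sqrt{c^2+z}=c+\frac1{2\sqrt\pi}\int_0^\infty(1-\e^{-tz})\e^{-c^2t}t^{-3/2}\,\d t .
\end{equation*}
The range $t>T$ contributes at most $T^{-1/2}$, and the range $1\le t\le T$ has bounded mass.
For $t<1$, we write $1-\e^{-tz}=z\int_0^t\e^{-uz}\d u$, which gives a measure $\nu_1$ of bounded mass.
For the other two kernels, Frullani's integral and the bound $|\e^{-t}-\e^{-tz}|\le\min\{t,1/(tz)\}$ give
\begin{equation*}
\Bigl|\log z-\int_{1/T}^T\frac{\e^{-t}-\e^{-tz}}t\,\d t\Bigr|\le\frac1T+\frac1{Tz}.
\end{equation*}
This settles the logarithm for $z\ge s_0^2$.
After multiplication by $z$, the error is at most $2/T$ on all of $[0,1]$, which settles the thin plate spline.
In each case, $T$ can be chosen polynomial in $1/\gamma$, or in $1/(\gamma s_0)$ for the logarithm.

\subsection{Proof of Lemma~\ref{lem:digits}}\label{app:digits}

Let $\Omega\ge2$ be an integer.
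The Poisson summation formula reads
\begin{equation*}
\sum_{l\in\mathbb Z}\e^{-(v+l\Omega)^2}=\sum_{k\in\mathbb Z}\frac{\sqrt\pi}\Omega\,\e^{-\pi^2k^2/\Omega^2}\e^{2\pi\im kv/\Omega}.
\end{equation*}
For $|v|\le\Omega/2$, the terms with $l\ne0$ sum to at most $3\e^{-\Omega^2/4}$.
The coefficients with $|k|>\Omega^2$ sum to at most $\operatorname{erfc}(\pi\Omega)\le\e^{-\Omega^2/4}$.
Let $\vartheta_0$ be the right-hand side truncated to $|k|\le\Omega^2$, and let $\vartheta=\vartheta_0/\vartheta_0(0)$.
Then $\vartheta$ is the characteristic function of a symmetric random variable $Z$ with $2\Omega^2+1$ values.
In particular, $|\vartheta|\le1$ and $|\vartheta-\vartheta_0|\le|1-\vartheta_0(0)|$, so that
\begin{equation}\label{eq:theta}
|\vartheta(v)-\e^{-v^2}|\le8\e^{-\Omega^2/4}\qquad\text{for }|v|\le\Omega/2 .
\end{equation}

Let $J_0=2+\lceil\log_2(1+t)\rceil$.
Put $\beta_j=2^{-j/2}$ for $1\le j<J_0$ and $\beta_{J_0}=\beta_{J_0-1}$.
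Then $\sum_j\beta_j^2=1$ and $\beta_{J_0}\sqrt t\le1$.
We claim that
\begin{equation}\label{eq:digits}
\Bigl|\prod_{j=1}^{J_0}\vartheta(\beta_ju)-\e^{-u^2}\Bigr|\le8J_0\e^{-\Omega^2/8}\qquad\text{for }|u|\le\sqrt t .
\end{equation}
If $\beta_1|u|\le\Omega/2$, this follows by applying \eqref{eq:theta} to each factor.
Otherwise, let $j\ge2$ be the first index with $\beta_j|u|\le\Omega/2$.
It satisfies $\beta_j|u|>\Omega/\sqrt8$.
By \eqref{eq:theta}, the $j$th factor, and hence the product, has modulus at most $9\e^{-\Omega^2/8}$.
Since also $\e^{-u^2}\le\e^{-\Omega^2/8}$ and $J_0\ge2$, the claim follows.

Finally, take the $J=dJ_0$ vectors $\sqrt t\,\beta_jZ_{i,j}e_i$, where $e_1,\ldots,e_d$ is the standard basis and the $Z_{i,j}$ are independent copies of $Z$.
Applying \eqref{eq:digits} to each coordinate $u=\sqrt t\,z_i$ gives a total error of at most $8J\e^{-\Omega^2/8}$.
This is at most $\gamma$ for a suitable $\Omega$ with $\Omega^2=\bO(\log(J/\gamma))$.

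\subsection{Proof of Lemma~\ref{lem:precond}}\label{app:precond}

Let $\kappa\ge2$ be a constant to be chosen and $\mu_j=\kappa^j\mu$.
Let $J\ge1$ be minimal with $\mu_J\ge N$.
For $0\le j<J$, apply Proposition~\ref{prop:surrogate}(iii) with the shift $\mu_j$, with $P_j=\lceil(\kappa_0dN/\mu_j)^{1/2}\rceil$, $\gamma=\mu/(42N)$ and failure probability $\delta/J$.
The required Gaussian sum is provided by Lemma~\ref{lem:examples}(i).
With probability at least $1-\delta$, the matrices $B_j=\tilde A_j+\mu_jI$ all satisfy
\begin{equation*}
\tfrac9{10}(A+\mu_jI)\preceq B_j\preceq\tfrac{11}{10}(A+\mu_jI).
\end{equation*}
Constructing or applying $B_j$ costs at most $\kappa^{-j(\omega-1)/2}\mathcal W_0$, where $\mathcal W_0=\tO(d^2N(N/\mu)^{(\omega-1)/2})$.
We set $B=B_0$, which gives all claims except (ii).

For (ii), we construct symmetric matrices $V_J,\ldots,V_0$ with
\begin{equation}\label{eq:Vj}
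\tfrac12(A+\mu_jI)^{-1}\preceq V_j\preceq2(A+\mu_jI)^{-1}.
\end{equation}
Since $0\preceq A\preceq NI$, we can take $V_J=\mu_J^{-1}I$.
Given $V_{j+1}$, the spectrum of $V_{j+1}B_j$ lies in $[0.45/\kappa,2.2]$.
A rescaled Chebyshev polynomial yields a polynomial $\psi$ of degree $\bO(\sqrt\kappa)$ with $|1-x\psi(x)|\le1/10$ on this interval.
The matrix $V_j=\psi(V_{j+1}B_j)V_{j+1}$ is symmetric and lies between $\frac9{10}B_j^{-1}$ and $\frac{11}{10}B_j^{-1}$.
This implies \eqref{eq:Vj}.

Let $c_j$ be the cost of applying $V_j$.
Then $c_J=N$ and, with an absolute constant $C$,
\begin{equation*}
c_j\le C\sqrt\kappa\,\bigl(c_{j+1}+\kappa^{-j(\omega-1)/2}\mathcal W_0\bigr).
\end{equation*}
As $\mu_{J-1}\le N$, we may assume that $N\le\kappa^{-(J-1)(\omega-1)/2}\mathcal W_0$.
Unrolling the recursion gives
\begin{equation*}
c_0\le2C\sqrt\kappa\,\mathcal W_0\sum_{j=0}^{J-1}\bigl(C\kappa^{1-\omega/2}\bigr)^j .
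\end{equation*}
Since $\omega>2$, we can fix $\kappa$ with $C\kappa^{1-\omega/2}\le1$.
Then $c_0=\bO(J\mathcal W_0)$.

The spectrum of $V_0B$ lies in $[0.45,2.2]$.
Hence the Richardson iterate $X_k=\frac12\sum_{i<k}(I-\frac12V_0B)^iV_0$ satisfies
\begin{equation*}
\|B^{-1}-X_k\|=\bigl\|B^{-1/2}\bigl(I-\tfrac12B^{1/2}V_0B^{1/2}\bigr)^kB^{-1/2}\bigr\|\le0.8^k/\mu ,
\end{equation*}
and applying it costs $\bO(kJ\mathcal W_0)$.
The inequalities for the $B_j$ and the bounds on their cost carry over to principal submatrices.
So the same construction works for every $B'$.

\end{document}
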